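# ASYMPTOTIC LIMITS OF WOLF RESISTANCE FOR SPEAKER VERIFIERS THAT POOL INDEPENDENT FRAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how small the wolf attack probability (WAP) of a speaker verifier can be made by redesigning its frame scores. A genuine utterance consists of $T$ i.i.d. frames, the permitted false rejection rate is fixed, and the attacker submits $T$ feature vectors. First, suppose that the speakers' densities are within constant factors of a background law. Then every verifier that thresholds a sum of frame scores has WAP $\Omega(1/\log T)$. We determine the best leading constant over all such populations and verifiers. Second, under the same assumption and for fixed $k$, every verifier that tests whether $k$ summed statistics lie in an open convex cone has WAP at least $T^{-(k-1)/2}/\mathrm{polylog}\,T$. The wolves are loops of background frames and use no knowledge of the scores. Third, for a fixed $d$-dimensional continuous population of mean-adapted Gaussian mixtures, the optimal WAP of these verifiers is $T^{-\min(k-1,d)/2+o(1)}$. Thus no choice of background model gives frame-averaged MAP scoring a polynomially small WAP, whereas $d+1$ statistics attain the best rate of any verifier.

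**Index Terms**— biometrics, speaker verification, wolf attack, MAP adaptation, lower bounds

## 1. INTRODUCTION

A wolf is an input that a biometric system accepts for many different users. The wolf attack probability [1] is the largest fraction of users that one input can impersonate. Ohki and Otsuka [2] showed that speaker verification with maximum a posteriori (MAP) adapted means has wolves that match half of the speakers, made by repeating one feature vector of very large norm. As a remedy, they suggested increasing the variance of the universal background model (UBM).

Their result leaves a design question open. The fault might lie in the Gaussian tails, in which case a better frame score would remove it. Or it might lie in averaging frame scores at all. We show that averaging itself limits security, and we determine how much each further pooled statistic can add.

We keep the feature-level attacker of [2] and the i.i.d. frame model that underlies Gaussian mixture scoring. A verifier has *rank $k$* if it accepts when the sum of a $k$-dimensional frame statistic falls in an open convex cone. Both the statistic and the cone may depend arbitrarily on the claimed speaker. Our contributions are the following.

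1. **Additive scores (Theorem 1).** Suppose that each speaker's density ratio to a background law varies by a factor of at most $1/r$, and that the false rejection rate is at most $\beta$. For fixed $r,\beta\in(0,1)$, the infimum of WAP over all such populations and all rank-one verifiers is
$$(1-\beta+o(1))\,\frac{\log\frac1{1-r}}{\log T}.$$
2. **Every fixed rank (Theorem 2).** Under the same assumptions, one attack succeeds against all rank-$k$ verifiers with probability at least $T^{-(k-1)/2}/\mathrm{polylog}\,T$. The statistics need not be continuous or bounded, and need not have any moments.
3. **MAP adaptation (Theorem 3).** For Gaussian mixture speakers whose mean shifts have a density on a $d$-dimensional space, the optimal WAP at rank $k$ is $T^{-\min(k-1,d)/2+o(1)}$. Here the population, $k$ and $\beta$ are fixed.

## 2. PREVIOUS WORKS

Une, Otsuka and Imai [1] introduced WAP. Kryszczuk and Drygajlo [3] and Ohki and Otsuka [4] found weaknesses in likelihood-ratio matchers. The closest work to ours is the analysis in [2] of MAP adaptation [5]. Its full-frame wolf is a loop of period one, and we take the idea of repetition from it. Marras et al. [6] optimized master voices against neural verifiers, and Paik et al. [7] recently built master faces by solving a coverage problem. These attacks exploit particular matchers or embedding geometries, so they do not say what a redesigned matcher could achieve.

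On the defensive side, Inuma, Otsuka and Imai [8] obtained any prescribed bound on WAP by giving each input its own threshold, provided that the input's score distribution is known. They pointed to a trade-off between efficiency and WAP. Murakami, Takahashi and Matsuura [9] developed defenses based on posterior probabilities. We know of no earlier lower bound on WAP, as a function of utterance length, that covers arbitrary frame scores.

Several of our tools come from elsewhere. We use the Sparre Andersen–Spitzer theory of random walks [10], Esseen's concentration inequality [11] and $\varepsilon$-nets [12]. Lemma 4 is a quantitative version of an argument of Fox, Kwan and Spink [13] on sumsets in convex position. Our optimal additive verifier uses the invariance of stable laws under weighted sums, as Indyk's sketches do [14]. The harm that repetition does to sum tests is also known in text watermarking [15].

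## 3. VULNERABILITY IN FRAME POOLING

### 3.1. Frame Pooling

A speaker $u$ is drawn from a population law $\pi$. Any randomness in enrollment is counted as part of $u$. A genuine utterance consists of $T$ independent frames with law $P_u$ on a feature space $\mathcal X$. All maps are assumed jointly measurable, and logarithms are natural.

Let $\gamma_u$ be the probability that a genuine utterance of $u$ is accepted as $u$. Then
$$\mathrm{FRR}=1-\mathbb E\gamma_u,\qquad \mathrm{WAP}=\sup_{X\in\mathcal X^T}\pi\{u: X\text{ is accepted as }u\}.$$
By Fubini's theorem, a random utterance independent of $u$ succeeds with probability at most WAP. By Markov's inequality, $\mathrm{FRR}\le\beta$ implies
$$\pi\{u:\gamma_u\ge\gamma\}\ge1-\frac{\beta}{1-\gamma}\qquad(0<\gamma<1).\tag{1}$$

**Definition 1.** *A verifier has rank $k$ if for each $u$ there are a map $f_u:\mathcal X\to\mathbb R^k$ and a nonempty open convex cone $C_u\subseteq\mathbb R^k$ such that $(x_1,\dots,x_T)$ is accepted as $u$ exactly when*
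$$\sum_{t=1}^Tf_u(x_t)\in C_u .$$
*Both $f_u$ and $C_u$ may depend on $T$.*

A rank-$k$ verifier also has every higher rank. A rank-one verifier can always be written as $\sum_tf_u(x_t)>0$. The definition includes the following rules.

- Thresholding an average log-likelihood ratio has rank one, for any speaker and background models. This remains true after frame-wise clipping or removal of outliers.
- Cosine scoring of a mean-pooled $k$-dimensional frame embedding, with threshold in $[0,1)$, has rank $k$.
- Test normalization [16] with $N$ frame-averaged cohort scores and a nonnegative threshold has rank $N+1$.
- Testing whether $k-1$ averaged statistics lie in an open convex set has rank $k$. To see this, append the constant statistic $1$.

The attacker samples from a background law $Q$, such as the UBM or the attacker's own voice.

**Definition 2.** *For $0<r\le1$, a law $P$ is $r$-close to $Q$ if $aP\le Q\le bP$ for some $a,b>0$ with $a/b\ge r$.*

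Since $a\le1\le b$, this implies $rP\le Q\le P/r$.

### 3.2. Loops and Random Walks

A *loop* of period $m$ and length $\ell$ is made by drawing a block of $m$ independent frames from $Q$ and reading it cyclically for $\ell$ frames. The period is *harmonic* if it equals $m\in\{1,\dots,T\}$ with probability $1/(mH_T)$, where $H_T=\sum_{m\le T}1/m$.

Write $y^\pm=\max(\pm y,0)$ and $\varphi_h(y)=\min(y/h,1)$. For i.i.d. copies $z_i$ of a real variable $z$, with partial sums $S_m$, put
$$s_m=\Pr[S_m>0],\qquad p_n=\Pr\Big[\max_{m\le n}S_m>0\Big].$$

**Lemma 1.** *For all $h>0$ and integers $n,J\ge1$,*
$$1-e^{-n\mathbb E\varphi_h(z^+)}\le s_n+p_n\,n\,\mathbb E\varphi_h(z^-),\tag{2}$$
$$\sum_{m\le Jn}\frac{s_m}m\ge\sum_{j\le J}\frac{p_n^j}{j}.\tag{3}$$

*Proof.* Read the indices of $z_1,\dots,z_n$ modulo $n$, and let
$$W_i=\max_{0\le m\le n-1}(z_i+\dots+z_{i+m-1}).$$
Then $W_{i+1}$ is independent of $z_i$, and $\Pr[W_{i+1}>0]\le p_n$.

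If $S_n\le0$, allowing $m=n$ does not change $W_i$. Hence Lindley's recursion $W_i=(z_i+W_{i+1})^+$ holds, which says that $W_i-W_{i+1}=z_i^+-\min(z_i^-,W_{i+1})$. Summing over $i$ gives $\sum_i z_i^+\le\sum_i z_i^-\mathbf 1\{W_{i+1}>0\}$.

The function $\varphi_h$ is nondecreasing, subadditive and at most $1$ on $[0,\infty)$. So, whatever the sign of $S_n$,
$$1-\prod_i\big(1-\varphi_h(z_i^+)\big)\le\varphi_h\Big(\sum_iz_i^+\Big)\le\mathbf 1\{S_n>0\}+\sum_i\varphi_h(z_i^-)\mathbf 1\{W_{i+1}>0\}.$$
Taking expectations proves (2).

Let $\tau_j$ be the $j$th strict ascending ladder epoch of the walk. The Sparre Andersen identity [10, Section XII.7] states that $s_m/m=\sum_j\Pr[\tau_j=m]/j$. Since $\Pr[\tau_j\le jn]\ge p_n^j$, summing over $m\le Jn$ proves (3). □

The next lemma finds a useful scale for a score on which we assume nothing but genuine acceptance.

**Lemma 2.** *Suppose that $\sum_{t\le T}f(x_t)>0$ has $P^T$-probability at least $\gamma>0$. Let $0<\varepsilon\le1/2$ and $\lambda=8/(\varepsilon^2\gamma)$. There is an $h>0$ such that $T\,\mathbb E_P\varphi_h(f^-)\le\lambda$ and at least one of the following holds:*
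$$\text{(i)}\ \ TP(f>h)\ge\gamma/2,\qquad\qquad\text{(ii)}\ \ T\,\mathbb E_P\varphi_h(f^+)\ge(1-\varepsilon)\lambda .$$

*Proof.* A union bound gives $TP(f>0)\ge\gamma$. So if $TP(f<0)\le\lambda$, every sufficiently small $h$ works, with (i).

Otherwise, by continuity, choose $h$ with $T\,\mathbb E_P\varphi_h(f^-)=\lambda$. Suppose that (i) and (ii) both fail. With probability at least $\gamma/2$, the total score is positive and no frame score exceeds $h$. On this event,
$$\sum_t\big[\varphi_h(f^+(x_t))-\varphi_h(f^-(x_t))\big]>0 .$$
This sum has mean below $-\varepsilon\lambda$ and variance at most $2\lambda$. By Chebyshev's inequality, it is positive with probability at most $2/(\varepsilon^2\lambda)=\gamma/4$, a contradiction. □

**Lemma 3.** *Under the hypothesis of Lemma 2, let $P$ be $r$-close to $Q$. Let $z=f^+(x)-2f^-(x)$ with $x\sim Q$. Then*
$$\sum_{m\le n}\frac{s_m}{m}\ge\frac{r\gamma^2}{200}\cdot\frac nT\qquad(1\le n\le T).$$
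*The same bound holds for the larger variable $z=f(x)$.*

*Proof.* Apply Lemma 2 with $\varepsilon=1/2$, so that $\lambda=32/\gamma$. In both cases, $T\,\mathbb E_P\varphi_h(f^+)\ge\gamma/2$. Since $1-e^{-x}\ge3x/4$ on $[0,1/2]$, the left side of (2) is at least $3a\gamma n/(8T)$. Since $s_n\le p_n$, the right side is at most $p_n(1+2b\lambda)\le65bp_n/\gamma$. Thus $p_n\ge 3r\gamma^2n/(520T)$. Now use (3) with $J=1$. □

### 3.3. Wolf in Additive Scoring

**Theorem 1.** *(a) Suppose that $P_u$ is $r$-close to $Q$ and that a rank-one verifier has $\gamma_u\ge\gamma>0$. A loop of length $T$ with harmonic period is accepted as $u$ with probability at least*
$$\frac{r\gamma^2}{200H_T}.$$

*(b) Fix $r,\beta\in(0,1)$. Let $W(T)$ be the infimum of WAP over all feature spaces, all populations whose speakers are $r$-close to a common law, and all rank-one verifiers with $\mathrm{FRR}\le\beta$. Then*
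$$\lim_{T\to\infty}W(T)\log T=(1-\beta)\log\frac1{1-r}.$$

*Proof.* (a) In a loop of period $m$, each frame of the block is used $q$ or $q+1$ times, where $q=\lfloor T/m\rfloor\ge1$. With $f=f_u$, the score is therefore at least
$$q\sum_{i\le m}\big[f^+(x_i)-(1+1/q)f^-(x_i)\big].\tag{4}$$
Apply Lemma 3 with $n=T$.

(b) *Lower bound.* Fix $\gamma\in(0,1-\beta)$, $\varepsilon\in(0,1/4)$ and $J\ge1$. For a speaker with $\gamma_u\ge\gamma$, take $\lambda$ and $h$ from Lemma 2. Put
$$\delta=\min\Big(\frac\varepsilon{2J},\frac{\varepsilon r}{2\lambda}\Big),\qquad n=\lfloor\delta T\rfloor,\qquad z=f^+(x)-(1+\varepsilon)f^-(x),\quad x\sim Q.$$
By (4), a loop of period $m\le Jn$ succeeds with probability at least $s_m$. Also,
$$n\,\mathbb E\varphi_h(z^-)\le(1+\varepsilon)b\lambda n/T\le\varepsilon.\tag{5}$$

In case (i), consider the events $\{\max_{i\le n} z_i>h\}$ and $\{\sum_{i\le n}z_i^-<h\}$. Together they imply $S_n>0$. Both are increasing in the $z_i$, so Harris's inequality and (5) give
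$$s_n\ge(1-e^{-r\gamma n/(2T)})(1-\varepsilon).$$

In case (ii), let $y=a(1-\varepsilon)\lambda n/T\le\varepsilon$. Then (2) and (5) give
$$(1-\varepsilon)y\le s_n+p_n\,\frac{(1+\varepsilon)y}{(1-\varepsilon)r}.$$
So either $s_n\ge\varepsilon y$ or $p_n\ge(1-4\varepsilon)r$.

For large $T$, each such speaker therefore satisfies $s_n\ge c_1$ or $p_n\ge(1-4\varepsilon)r$, where $c_1>0$ depends only on $r,\gamma,\varepsilon,J$. Let the attacker use period $n$ with probability $\varepsilon$, and a harmonic period otherwise. By (3), the success probability against this speaker is at least
$$\min\Big(\varepsilon c_1,\ \frac{1-\varepsilon}{H_T}\sum_{j\le J}\frac{((1-4\varepsilon)r)^j}{j}\Big).$$
Average over speakers using (1) and let $T\to\infty$. Then let $\varepsilon,\gamma\to0$ and $J\to\infty$.

*Upper bound.* Fix $c>\log\frac1{1-r}$ and let $\alpha=1+c/\log T$, which is below $2$ for large $T$. Let $Y$ be the spectrally positive stable variable with $\mathbb Ee^{-sY}=\exp(s^\alpha)$ for $s\ge0$. We use two standard facts [17]:

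- $\Pr[Y>0]=1-1/\alpha$.
- A positive linear combination of independent copies of $Y$ is distributed as a positive multiple of $Y$.

Take $\mathcal X=\{1,\dots,N\}$ with $Q$ uniform. A speaker is a table of pairs $(f_u(x),w_u(x))$, drawn independently for each $x$ as follows. With probability $1/2$, the symbol is *active*: $f_u(x)$ is a copy of $Y$, and $w_u(x)$ is $1$ if that copy is positive and $r$ otherwise. For an inactive symbol, $f_u(x)=0$, and $w_u(x)$ is drawn so that its unconditional law is uniform on $\{1,r\}$. Set $P_u(x)\propto w_u(x)$. This law is $r$-close to $Q$.

Fix any utterance and condition on the set of active symbols. The score is either zero or a positive combination of independent copies of $Y$. Hence
$$\mathrm{WAP}\le1-1/\alpha\le c/\log T.$$

As $N\to\infty$ with $T$ fixed, the law of a genuine frame score converges weakly, almost surely, to the law of a variable $F$. This law equals that of $Y$ multiplied by $1/(1+r)$ on $(0,\infty)$ and by $r/(1+r)$ on $(-\infty,0)$, with the remaining mass at $0$. So $\limsup_N\mathrm{FRR}\le\Pr[F_1+\dots+F_T\le0]$. For $s>0$,
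$$\begin{aligned}(1+r)(1-\mathbb Ee^{-sF})&=(1-r)\,\mathbb E[e^{-sY}-1;\,Y<0]-(e^{s^\alpha}-1)\\&\ge(1-r)s\,\mathbb EY^--(e^{s^\alpha}-1).\end{aligned}$$

As $T\to\infty$, the variable $e^{-Y}$ has mean $e$ and second moment tending to $e^2$. Thus $Y\to-1$ in probability, and $\liminf\mathbb EY^-\ge1$. Take $s=(\log T)/T$, so that $s^{\alpha-1}\to e^{-c}<1-r$. Then $\mathbb Ee^{-sF}\le1-c_2s$ for some $c_2>0$ and all large $T$. It follows that
$$\Pr[F_1+\dots+F_T\le0]\le(1-c_2s)^T\le T^{-c_2}.$$

Choosing $N=N(T)$ large enough makes FRR tend to zero. Finally, set $f_u\equiv0$ for an independently chosen fraction $\beta'<\beta$ of the speakers. For large $T$ we then have $\mathrm{FRR}\le\beta$ and $\mathrm{WAP}\le(1-\beta')c/\log T$. Let $\beta'\uparrow\beta$ and $c\downarrow\log\frac1{1-r}$. □

By (a), $\lceil200H_T\log(1/\varepsilon)/(r\gamma^2)\rceil$ independent loops impersonate each such speaker with probability at least $1-\varepsilon$. This is a counterpart, for every additive score, of the two-trial attack in [2].

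The limit in (b) is caused by the scoring rule. In the population just constructed, a verifier could reject repeated symbols and then count the symbols with $w_u(x)=1$. By Hoeffding's inequality, this gives vanishing FRR and WAP $e^{-\Omega(T)}$ when $N$ is large.

### 3.4. Wolf in Rank-k Scoring

In higher rank, the attacker must reach a target that may be narrow. We first show that any convex set which captures the genuine sum has a margin at the scale of that sum's fluctuations. We write $\mathbb B$ for the closed unit ball.

**Lemma 4.** *For all $k\ge1$ and $\gamma\in(0,1]$ there are $A_1\ge1$, $\gamma_1>0$ and $T_0$ with the following property. Let $S$ be a sum of $T\ge T_0$ independent copies of an absolutely continuous vector $Z\in\mathbb R^k$. Let $C$ be closed and convex, with $\Pr[S\in C]\ge\gamma$. Then there are a Euclidean norm and a point $z_0$ such that*
$$\Pr[S+\mathbb B\subseteq C]\ge\gamma_1,\qquad\mathbb E\min(1,|Z-z_0|^2)\le A_1/T.\tag{6}$$

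*Proof.* Let $J=k(k+1)$ and $n=\lfloor T/J\rfloor$, and let $Z'$ be an independent copy of $Z$. For a large constant $\Lambda=\Lambda(k,\gamma)$, put
$$g(\xi)=\mathbb E\min(1,\langle\xi,Z-Z'\rangle^2),\qquad\Xi=\{\xi:g(\xi)\le\Lambda/n\}.$$
The function $g$ is continuous and vanishes at $0$. By absolute continuity, it tends to $1$ at infinity. So $\Xi$ is a compact neighborhood of $0$ once $n>\Lambda$.

Choose $\xi_1,\dots,\xi_k\in\Xi$ with the largest absolute determinant, and use $\langle\xi_i,\cdot\rangle$ as orthonormal coordinates. In these coordinates, maximality gives $\Xi\subseteq[-1,1]^k$. Also,
$$\mathbb E\min(1,|Z-Z'|^2)\le k\Lambda/n.\tag{7}$$

Split the $T$ summands into $J$ groups, each of size at least $n$. Take two independent copies $U_j^0,U_j^1$ of each group sum. Put $v_j=U_j^1-U_j^0$, and $S_\omega=\sum_jU_j^{\omega_j}$ for $\omega\in\{0,1\}^J$. Applying the Cauchy–Schwarz inequality once for each group gives
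$$\Pr[S_\omega\in C\text{ for all }\omega]\ge\gamma^{2^J}.$$

Esseen's inequality [11] states that a sum of $n$ i.i.d. real variables $y_i$ lies in any given unit interval with probability at most $c_0(n\,\mathbb E\min(1,(y_1-y_2)^2))^{-1/2}$, where $c_0$ is absolute. Let $s=1/(4\sqrt k)$. For every unit vector $\zeta$ we have $2\sqrt k\,\zeta\notin\Xi$, and so
$$\Pr[|\langle\zeta,v_j\rangle|\le s]\le c_0/\sqrt\Lambda .$$
Condition on any $k-1$ of the other vectors $v_i$, take $\zeta$ orthogonal to them, and use a union bound. For $\Lambda$ large enough, the following both hold with probability at least $\gamma^{2^J}/2$:

- every $S_\omega$ lies in $C$;
- every $v_j$ has distance greater than $s$ from the span of any $k-1$ others.

On this event, convexity gives $S_{\mathbf 0}+\sum_jt_jv_j\in C$ for all $t\in[0,1]^J$. Partition the indices into $k$ sets of size $k+1$. In each set, choose a linear relation $\sum c_jv_j=0$ with $\max|c_j|=1$, and call one maximizing index the pivot.

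Put $\omega_j=\mathbf 1\{c_j<0\}$ and $t_j=\omega_j+c_j/2$. Then $t\in[0,1]^J$ represents the point $S_\omega$, and its $k$ pivot coordinates equal $1/2$. So we may add to $S_\omega$ any combination of the pivot vectors with coefficients in $[-1/2,1/2]$ and remain in $C$. By the distance property, the pivot vectors form a basis in which each coefficient of a vector $y$ has size at most $|y|/s$. Hence $S_\omega+(s/2)\mathbb B\subseteq C$.

Some fixed $\omega$ has this property with probability at least $\gamma^{2^J}/2^{J+1}$, and $S_\omega$ has the law of $S$. Multiplying the norm by $2/s$ gives the first part of (6). The second part follows from (7) by fixing a suitable value $z_0$ of $Z'$. □

The *$k$-loop wolf* is the following random utterance of exactly $T$ frames.

1. Draw $n_0\sim\mathrm{Bin}(T,r/2)$ and output a prefix of $n_0$ independent frames from $Q$.
2. Choose $(\ell_1,\dots,\ell_k)$ uniformly among the nonnegative integer vectors with sum $T'=T-n_0$.
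3. Append $k$ independent loops with these lengths and with harmonic periods.

Its law depends only on $Q,r,k$ and $T$.

**Theorem 2.** *For all $k\ge1$ and $\gamma\in(0,1]$ there is a constant $A=A(k,\gamma)$ with the following property. Let $L=2H_T/r$ and assume $T\ge L^A$. If $P_u$ is $r$-close to $Q$ and a rank-$k$ verifier has $\gamma_u\ge\gamma$, then the $k$-loop wolf is accepted as $u$ with probability at least*
$$L^{-A}\,T^{-(k-1)/2}.$$

For fixed $r$, the condition $T\ge L^A$ holds for all large $T$. Equation (1) then turns the theorem into a bound on WAP.

*Proof.* Implied constants depend only on $k$ and $\gamma$, and $A$ is chosen last. Note that $L\ge2$.

*Step 1: normalization.* Let $C_\delta$ be the set of points whose open $\delta$-ball lies in $C_u$. It is closed and convex. It is also preserved by adding $tv$ for $t\ge0$, where $v$ is a fixed nonzero element of $C_u$. Choose $\delta>0$ so that the genuine sum lies in $C_{2\delta}$ with probability at least $\gamma/2$.

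For the analysis, add to the statistic of each drawn frame an independent noise vector, uniform in the open ball of radius $\delta/T$. A repeated frame repeats its noise. The noisy genuine sum lies in $C_\delta$ with probability at least $\gamma/2$, and any utterance whose noisy sum lies in $C_\delta$ is accepted.

From now on, identify frames with their noisy statistics, and write $P,Q$ for their laws on $\mathbb R^k$. These laws are absolutely continuous and remain $r$-close. Apply Lemma 4, then translate the frames by $-z_0$ and $C_\delta$ by $-Tz_0$. The set
$$C^-=\{y:y+\mathbb B\subseteq C_\delta\}$$
is closed, convex and preserved by adding $tv$ for $t\ge0$. The genuine sum lies in $C^-$ with probability at least $\gamma_1$, and $\mathbb E_P\min(1,|Z|^2)\le A_1/T$. It suffices to bring the wolf's sum within distance $1$ of $C^-$.

*Step 2: the prefix supplies the large frames.* Let $\eta=1/(16k)$ and $E=\{z:|z|>\eta\}$. Then $TP(E)\le A_1/\eta^2$. By Markov's inequality, for some constant $A_2$ the following has probability at least $\gamma_1/2$: the genuine sum lies in $C^-$, and at most $A_2$ frames lie in $E$.

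Let $\rho=r/2$, so that $\rho Q\le P/2$. Let $R$ be the normalized restriction of $P-\rho Q$ to $E^c$, and put
$$P^*=\rho Q+(1-\rho)R.$$
The normalizing mass is at most $1-\rho$, so $P^*\ge P$ on $E^c$. On $E$ we have $P^*\ge\rho rP$. Hence a sum of $T$ frames from $P^*$ lies in $C^-$ with probability at least
$$4\gamma':=(\rho r)^{A_2}\gamma_1/2\ge L^{-O(1)}.$$

Such a sum has the law of the wolf's prefix sum plus $T'$ independent frames from $R$. By Hoeffding's inequality, $\Pr[T'<T/4]\le e^{-T/8}\le\gamma'$. Therefore, with probability at least $\gamma'$, the prefix has two properties. First, $T'\ge T/4$. Second, the mean of $T'$ frames from $R$ lies in
$$K=(C^--\text{prefix sum})/T'$$
with probability at least $\gamma'$. Fix such a prefix.

*Step 3: block means enter every halfspace containing $K$.* We have $Q(E)\le L^{O(1)}/T\le1/2$. Let $Q'=Q(\cdot\mid E^c)$. Then $R$ is $(r^2/2)$-close to $Q'$, and
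$$\mathbb E_{Q'}|Z|^2\le\sigma^2:=2A_1/(rT).$$
Let $n\le T/4$ be an integer to be chosen, and put $\varepsilon=n/T$. Call a block $Z_1,\dots,Z_m$ with mean $V$ *tame* if
$$|V|\le\sigma/\varepsilon\qquad\text{and}\qquad|Z_1+\dots+Z_j-jV|\le\frac1{2k}\quad\text{for all }j\le m.$$

Suppose for now that the frames have law $Q'$ and that $m\le n$. The first condition fails with probability at most $\varepsilon^2$, by Markov's inequality.

For the second condition, let $M_j$ be the centered partial sums. Their increments have norm at most $2\eta$. Kolmogorov's maximal inequality gives $\Pr[\max_{j\le n}|M_j|>\eta]\le n\sigma^2/\eta^2$. When $|M_j|$ first exceeds $\eta$, it is at most $3\eta$. To exceed $4\eta$, the walk must then move by more than $\eta$ again. The strong Markov property gives
$$\Pr\Big[\max_{j\le n}|M_j|>4\eta\Big]\le(n\sigma^2/\eta^2)^2\le\varepsilon^2L^{O(1)}.$$
Outside this event, $|M_j-(j/m)M_m|\le8\eta=1/(2k)$, which is the second condition.

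Let $g$ be any affine function that is positive on $K$. Apply Lemma 3 to $g$, with $R,Q',T',\gamma'$ in place of $P,Q,T,\gamma$. For a block from $Q'$ with harmonic period, we obtain
$$\Pr[m\le n,\ \text{tame},\ g(V)>0]\ge\varepsilon L^{-A_3}-\varepsilon^2L^{A_3}.$$
The constant $A_3$ does not depend on $n$, and we may assume $TQ(E)\le L^{A_3}$.

Choose $n$ so that $L^{-2A_3}/8\le\varepsilon\le L^{-2A_3}/4$. A block of at most $n$ frames from $Q$ avoids $E$ with probability at least $1/2$. So the wolf's actual blocks satisfy
$$\Pr[\text{tame},\ g(V)>0]\ge\nu,\tag{8}$$
where $\nu\ge L^{-O(1)}$ does not depend on $g$. Taking $g=1$ shows that $\Pr[\text{tame}]\ge\nu$.

*Step 4: $k$ blocks suffice.* The $\varepsilon$-net theorem [12] says that $N=O((k/\nu)\log(2/\nu))$ independent samples from any law on $\mathbb R^k$ meet every open halfspace of mass at least $\nu$, with probability at least $1/2$. Apply it, with $N\ge k$, to the law of $V$ conditioned on tameness.

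On the resulting event, the convex hull of the $N$ means meets $K$. Otherwise some affine function would be positive on $K$ and negative on the hull. By (8), its positive halfspace has mass at least $\nu$, yet it would contain no sample.

Start from a common point and move in direction $v$ to the last point of the hull. This point is still in $K$, and it lies in a supporting hyperplane of the hull. By Carathéodory's theorem in that hyperplane, it is a convex combination of at most $k$ of the means.

Now take a union bound over the $k$-element subsets. With probability at least $\nu^k/(2N^k)\ge L^{-O(1)}$, the wolf's $k$ blocks are all tame and some convex combination $y=\sum_j\alpha_jV_j$ of their means lies in $K$. Fix such blocks.

*Step 5: guessing the lengths.* Put $\kappa=\varepsilon/(2k\sigma)$. Then $L^{-O(1)}\sqrt T\le\kappa\le\sqrt T$. For $A$ large enough, this gives $k\le\kappa\le T'/k$.

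Suppose that $|\ell_j-\alpha_jT'|\le\kappa$ for all $j$. By tameness, the $j$th loop sums to within $1/(2k)$ of $\ell_jV_j$. So the loops together sum to within
$$k\Big(\frac1{2k}+\frac{\kappa\sigma}\varepsilon\Big)=1$$
of $T'y$. The prefix sum plus $T'y$ lies in $C^-$, so the wolf is accepted.

To count such lengths, relabel so that $\alpha_k\ge1/k$. For each $j<k$, choose any integer $\ell_j\in[\alpha_jT',\alpha_jT'+\kappa/k]$. There are at least $\kappa/(2k)$ choices for each. The remaining length $\ell_k$ is nonnegative and within $\kappa$ of $\alpha_kT'$. There are at most $(T+1)^{k-1}$ length vectors in all. So the lengths are suitable with probability at least
$$\Big(\frac{\kappa}{2k(T+1)}\Big)^{k-1}\ge L^{-O(1)}T^{-(k-1)/2}.$$
Multiplying the probabilities from Steps 2, 4 and 5 proves the theorem. □

Theorem 2 also covers a ReLU network of fixed size that is applied to $k-1$ averaged statistics and accepts on positive output. Such a network is a difference of two maxima of boundedly many affine functions. Its acceptance region is therefore a union of boundedly many open convex sets, and the theorem applies to the one most likely under genuine speech. The constant $A$ then also depends on the size of the network.

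## 4. APPLICATION TO MAP ADAPTATION

### 4.1. Speaker Population

Let the UBM be $Q=\sum_{i=1}^Mw_i\,\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^D$, with positive weights and distinct nonsingular components. A speaker is indexed by $\theta\in\mathbb R^d$ and has frame law
$$P_\theta=\sum_{i=1}^Mw_i\,\mathcal N(\mu_i+\Phi_i\theta,\Sigma_i).\tag{9}$$
We assume that $\theta$ has a density, and that the $MD\times d$ matrix obtained by stacking the $\Phi_i$ has rank $d\ge1$. Adapting all means freely corresponds to $d=MD$. Smaller $d$ gives eigenvoice models.

Let $W_k(T)$ be the infimum of WAP over rank-$k$ verifiers with $\mathrm{FRR}\le\beta$. Let $W_\infty(T)$ be the same infimum over all verifiers. The verifier may know the claimed speaker's parameter $\theta$ exactly.

### 4.2. Optimal Wolf Attack Probability

**Theorem 3.** *Fix the population (9), $\beta\in(0,1)$ and $k$. There is a constant $c>0$ such that, for all large $T$,*
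$$e^{-c\sqrt{\log T}}\,T^{-(k-1)/2}\le W_k(T)\le c\,T^{-(k-1)/2}\qquad(1\le k\le d),$$
$$c^{-1}T^{-d/2}\le W_k(T)\le c\,T^{-d/2}\qquad(d+1\le k\le\infty).$$

*Proof.* Let $\gamma=(1-\beta)/2$. By (1), there is a fixed ball $\Theta$ such that the speakers in $\Theta$ with $\gamma_\theta\ge\gamma$ have mass bounded away from zero, uniformly over admissible verifiers. For the lower bounds, it suffices to attack these speakers.

*Lower bound at rank $k$.* Choose $\Delta>0$ with $|\Sigma_i^{-1/2}\Phi_i\theta|\le\Delta$ for all $i$ and all $\theta\in\Theta$. Attach to each frame its mixture label, which the verifier ignores. Under either $P_\theta$ or $Q$, and given the label, the labelled log-likelihood ratio is normal. Its variance is at most $\Delta^2$, and its mean has size at most $\Delta^2/2$.

Let $\Omega$ be the set on which this log-ratio has size at most $\Lambda=\Delta^2/2+2\Delta\sqrt{\log T}$. Both laws give $\Omega^c$ mass at most $2/T^2$. Conditioned on $\Omega$, the two laws are $r$-close with $r=e^{-2\Lambda}$. The conditioned speaker is accepted with probability at least $\gamma-2/T\ge\gamma/2$.

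The $k$-loop wolf for this $r$ can be generated from $(k+1)T$ frames drawn in advance from $Q$. For large $T$, all of them lie in $\Omega$ with probability at least $1/2$. Conditionally on this event, Theorem 2 applies with $L=e^{O(\sqrt{\log T})}$. The attack does not depend on $\theta$, so this proves the first lower bound.

*Lower bound for every verifier.* Using the labels again, $\mathrm{KL}(P_\theta\|P_{\theta'})=O(|\theta-\theta'|^2)$. By Pinsker's inequality, $P_\theta^T$ and $P_{\theta'}^T$ are within $\gamma/2$ in total variation when $|\theta-\theta'|\le c_1/\sqrt T$, for some $c_1>0$. Let the attacker draw $\theta'$ uniformly from a slightly larger ball than $\Theta$ and submit a sample from $P_{\theta'}^T$. This succeeds with probability at least a constant times $T^{-d/2}$.

*Upper bound.* The case $k=1$ is trivial. Otherwise let $j=\min(k-1,d)$. Consider the Fisher score at the UBM,
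$$\psi(x)=\sum_{i=1}^M\Pr(i\mid x)\,\Phi_i^\top\Sigma_i^{-1}(x-\mu_i),$$
where $\Pr(i\mid x)$ is the UBM posterior of component $i$.

The coordinates of $\psi$ are linearly independent. Indeed, if $\langle\xi,\psi\rangle\equiv0$, then
$$\sum_iw_i\langle\Sigma_i^{-1}\Phi_i\xi,\,x-\mu_i\rangle\,\mathcal N(x\mid\mu_i,\Sigma_i)\equiv0 .$$
On a generic line, the Gaussian exponents differ pairwise by nonconstant polynomials, and the nonzero affine coefficients remain nonzero. If any coefficient were nonzero, one term would dominate the others at infinity. So $\Phi_i\xi=0$ for all $i$, and $\xi=0$. The Fisher information $\mathbb E_Q\psi\psi^\top$ is therefore invertible.

Let $\psi_{[j]}$ consist of the first $j$ coordinates of $\psi$, and put $m(\theta)=\mathbb E_{P_\theta}\psi_{[j]}$. This map is real analytic, because it is built from Gaussian convolutions of a function of linear growth. Its Jacobian at $0$ consists of $j$ rows of the Fisher information. By analyticity, the Jacobian has rank $j$ almost everywhere.

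Choose a compact set $\Theta'$ of mass at least $1-\beta/2$ on which this rank is $j$ and the density of $\theta$ is bounded. Cover $\Theta'$ by finitely many relatively compact charts in which $m$ is a coordinate projection. This gives
$$\pi\{\theta\in\Theta':|m(\theta)-y|<t\}\le c_2t^j\qquad\text{for all }y\in\mathbb R^j,\ t>0.\tag{10}$$

Reject every claim with $\theta\notin\Theta'$. For $\theta\in\Theta'$, accept exactly when
$$\Big|\frac1T\sum_t\psi_{[j]}(x_t)-m(\theta)\Big|<\frac{c_3}{\sqrt T}.\tag{11}$$
This verifier has rank $j+1\le k$. The variance of $\psi$ is bounded over $\Theta'$, so Chebyshev's inequality gives $\mathrm{FRR}\le\beta$ when $c_3$ is large. By (10), its WAP is at most $c_2c_3^jT^{-j/2}$. □

Enlarging the UBM variance, as suggested in [2], changes the frame score but leaves the rank equal to one. It may remove wolves of large norm. By Theorem 3, however, the WAP still decays more slowly than every power of $T$, and this is witnessed by wolves made of frames drawn from the original UBM.

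In contrast, rule (11) with $j=d$ attains the optimal rate $T^{-d/2}$. Its pooled vector is a linear function of the zeroth- and first-order statistics that MAP adaptation already computes [5].

## 5. CONCLUSION

For i.i.d. frames and a feature-level attacker, the number of pooled statistics limits how fast wolf resistance can improve with utterance length. With bounded density ratios, one additive score cannot reduce WAP below order $1/\log T$, and we found the sharp constant over all such populations. For mean-adapted Gaussian mixtures, each further statistic gains a factor $T^{-1/2+o(1)}$ until the dimension of the speaker population is exhausted.

The bounds describe asymptotic behavior. The constant $A(k,\gamma)$ grows very quickly with $k$, so Theorem 2 gives no useful numerical estimate for a high-dimensional system on short utterances. Verifiers that detect repeated frames or use frame order are not covered at fixed rank. It remains open to treat dependent frames, to obtain a good dependence on $k$, and to realize the loops through an acoustic channel.
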